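# Inference of Markovian Properties from NGS Data When the Coverage Depends on the Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chain (MC) models of a genome are often fitted directly to unassembled Next Generation Sequencing (NGS) reads. The supporting theory assumes that the positions of the reads are independent of the letters of the genome. In practice coverage depends on GC content and on other sequence features, and without a reference genome this dependence is unknown.

We determine how accurately the transition probabilities can be inferred when the local coverage is an arbitrary function of the genome with values between $c$ and $\Gamma c$. The answer changes abruptly when the read length $\beta$ passes the length of the shortest word absent from the genome. For shorter reads the minimax error is of order $1/\beta$. For longer reads, genome length $G$ and fixed $c$, it is
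$$\left(\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}\right)^{(\zeta+o(1))\log G/\log\log G},$$
where $\zeta\in(0,1]$ is given explicitly by the read length and the Rényi entropies of the chain. This error is smaller than every negative power of $\log G$ and larger than every negative power of $G$.

An estimator based on reweighted word counts attains the bound without assembly. The same rates govern tests for the order of the MC.

## 1 Introduction

Alignment-free comparison of genomes from NGS reads requires expected word counts, which are usually taken from a MC fitted to the reads. Ren et al. (2015) gave the theory for this step under the model of Lander and Waterman (1988). They showed that the Chi-square statistic $S_k^R$, computed from the pooled word counts of the reads, has its classical limit after division by an effective coverage $d$. Related approximations for word counts and transition probabilities are in Zhai et al. (2012) and Wan et al. (2020).

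These results allow uneven coverage, provided that it is independent of the sequence. Real coverage is not (Benjamini and Speed, 2012). Ren et al. simulated one GC-dependent sampling rate and found good agreement with their approximation when the bias was moderate. Such agreement cannot hold in general. Suppose that the letters are independent and uniform, and that reads beginning with AA are sampled twice as often as other reads. The pooled dinucleotide frequencies then depart from independence by an amount of order $1/\beta$, and $S_2^R$ grows like $G/\beta^2$.

This raises the question of whether the reads alone can separate the law of the genome from the preferences of the sequencer. For independent observations with unknown but bounded selection probabilities, a population mean is only determined up to an interval (Aronow and Lee, 2013). Reads carry more information, because they are drawn repeatedly from one finite genome. A word may be frequent in the reads because it has many copies, or because it is favoured by the sampling. For a word with a single copy, only the second explanation is available.

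In this paper we find the minimax error under arbitrary bounded dependence of the coverage on the sequence. For long reads we obtain the exact constant in its exponent. The critical read length is that of the shortest absent word. It is shorter than the length needed for assembly (Motahari et al., 2013). For non-uniform letters it is also shorter than the length, given by the Shannon entropy, at which typical overlaps become detectable (Luria and Weinberger, 2025).

The closest mathematical work concerns unseen species. Extrapolating Poisson counts goes back to Good and Toulmin (1956), and Daley and Smith (2013) applied it to sequencing libraries. Liu et al. (2013) modelled coverage bias in word counts by Poisson mixtures. Wu and Yang (2019) estimated the support size of a distribution using Chebyshev polynomials and proved a lower bound by moment matching; see also Polyanskiy and Wu (2019). We use both of these devices.

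Those papers treat independent counts, whereas here overlapping reads share letters and both hypotheses in a lower bound must be exact stationary MCs. The new ingredients are a construction that hides the difference between two chains in a small set of positions, the use of rare words as markers, and a symmetry argument for short reads. We know of no earlier minimax result for Markov inference from reads with sequence-dependent coverage.

The "Methods" section gives the model, the theorems and the estimators. The "Results" section works out their consequences, and the "Discussion" lists what remains open. The proofs are in the Supplementary Materials.

## 2 Methods

### 2.1 Probabilistic modeling of a MC sequence and sequence-dependent sampling of the reads

Let $\mathcal A$ be an alphabet of size $L\ge2$, and let $r\ge1$ be a known upper bound on the order of the MC. Let $\Theta$ be the set of strictly positive transition probabilities $p=(p(a\mid u))_{u\in\mathcal A^r,\,a\in\mathcal A}$, with the maximum norm $|\cdot|$. The genome is a stretch $X_1\cdots X_G$ of the stationary chain $X=(X_i)_{i\in\mathbb Z}$. For a word $\mathbf w$, let $P_{\mathbf w}$ be its probability and $N_{\mathbf w}$ its count in the genome.

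There are $n=G-\beta+1$ *windows* $X_t\cdots X_{t+\beta-1}$. A *sampling scheme* gives window $t$ a local coverage
$$c_t\in[c,\Gamma c].$$
The $c_t$ may depend in any way on $X$ and on further randomness. Given $X$ and $(c_t)$, the numbers of reads copied from the windows are independent Poisson variables with means $c_t/\beta$. We observe the reads without their positions. The quantities $G,\beta,c,\Gamma$ are known and the scheme is not.

Throughout, $\Gamma>1$ is fixed, $G\to\infty$, and
$$\beta\to\infty,\qquad \frac{\beta}{\log G}\to\lambda\in[0,\infty],\qquad \log\beta=o\Big(\frac{\log G}{\log\log G}\Big),\qquad \liminf c>0,\qquad c=o(\log G).$$

Regard the chain as a walk on the de Bruijn graph with vertex set $\mathcal A^r$. Define
$$\psi(q)=\lim_{k\to\infty}\frac1k\log\sum_{\mathbf w\in\mathcal A^k}P_{\mathbf w}^q,\qquad H=-\psi'(1),\qquad H_*=\lim_{k\to\infty}\frac1k\max_{\mathbf w\in\mathcal A^k}\log\frac1{P_{\mathbf w}}.$$
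Thus $e^{\psi(q)}$ is the Perron root of the matrix with edge weights $p(a\mid u)^q$, and $H$ is the entropy rate. The constant $H_*\ge H$ is the largest mean of $-\log p(a\mid u)$ along a cycle. The shortest absent word has length $(1+o(1))\log G/H_*$ in probability; this follows from Lemma 1 below, and is familiar from random tries (Pittel, 1985).

For $\lambda>1/H_*$ put
$$\zeta=\zeta(\lambda)=\inf_{q\le1}\{q+\lambda\psi(q)\},\qquad \zeta(\infty)=1. \tag{1}$$
By Lemma 2 below, $0<\zeta\le1$, and $\zeta=1$ exactly when $\lambda\ge1/H$. The expected number of windows whose word satisfies $GP_{\mathbf w}\le1$ is $G^{\zeta+o(1)}$. Finally, let
$$\kappa=\log\frac{\sqrt\Gamma+1}{\sqrt\Gamma-1},\qquad K_G=\frac{\log G}{\log(c^{-1}\log G)},\qquad \varepsilon_G(p)=\exp(-\kappa\,\zeta K_G). \tag{2}$$

Call $p$ and a sequence $p'=p'_G$ *confusable* if there are sampling schemes for them under which the total variation distance between the two laws of the reads tends to 0. In that case no estimator has error less than $|p-p'|/2$ with probability above $1/2+o(1)$ under both laws.

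**Theorem 1 (long reads).** Let $0<\delta<1$.

a) For every compact set $\mathcal K\subset\{p\in\Theta:\lambda H_*>1\}$ there is an estimator $\hat p$ such that
$$\mathbb P\big(|\hat p-p|>\varepsilon_G(p)^{1-\delta}\big)\to0,$$
uniformly over $p\in\mathcal K$ and all sampling schemes.

b) If $p$ satisfies $\lambda H_*>1$, then $p$ is confusable with every sequence $p'$ such that $|p'-p|\le\varepsilon_G(p)^{1+\delta}$.

c) If $\lambda H\ge1$, the schemes in b) can be chosen local. That is, $c_t=g(X_{t-F}\cdots X_{t+F})$, where $F=O(\beta\log G)$ and the function $g$ is drawn independently of $X$.

**Theorem 2 (short reads).** For every compact set $\mathcal K\subset\{p\in\Theta:\lambda H_*<1\}$ there is a constant $C$ with the following properties.

a) There is an estimator $\hat p$ such that $\mathbb P(|\hat p-p|>C/\beta)\to0$, uniformly over $p\in\mathcal K$ and all sampling schemes.

b) Each $p\in\mathcal K$ is confusable with every sequence $p'$ such that $|p'-p|\le1/(C\beta)$. The schemes can be chosen to depend on the read alone: $c_t=g(X_t\cdots X_{t+\beta-1})$, with $g$ drawn independently of $X$.

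Since $g$ is independent of $X$ in Theorems 1c) and 2b), these lower bounds apply to the worst case over fixed bias functions.

### 2.2 Estimating the transition probabilities based on NGS reads

Let $M_{\mathbf w}$ be the number of reads that contain $\mathbf w$.

For long reads, choose a set $\mathcal V$ of $k$-words that are too improbable to be repeated often in the genome. The *markers* are the words $\mathbf vua$ with $\mathbf v\in\mathcal V$, $u\in\mathcal A^r$ and $a\in\mathcal A$. They have length $\ell=k+r+1$. If a marker occurs once, away from the ends of the genome, then its count $M_{\mathbf w}$ is conditionally Poisson with mean in $[b,\Gamma b]$, where $b=c(\beta-\ell+1)/\beta$.

We reweight the counts so that each such marker contributes about 1 on average, whatever its coverage. With $T_K$ the Chebyshev polynomial of degree $K$, set
$$f(z)=\frac{1}{\cosh\kappa K}\,T_K\Big(\frac{\Gamma+1-2z/b}{\Gamma-1}\Big)=1+\sum_{j=1}^Kf_jz^j,\qquad W(M)=-\sum_{j=1}^Kf_j\,M(M-1)\cdots(M-j+1). \tag{3}$$
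Here $f(0)=1$ because $\cosh\kappa=(\Gamma+1)/(\Gamma-1)$. The estimator is
$$\hat B_{ua}=\sum_{\mathbf v\in\mathcal V}W(M_{\mathbf vua}),\qquad \hat p(a\mid u)=\frac{\hat B_{ua}}{\sum_{a'}\hat B_{ua'}}. \tag{4}$$
As $W(0)=0$, only words seen in the reads enter the sum. The degree $K$ is taken slightly below $\zeta K_G$. Section B specifies $k$, $\mathcal V$ and $K$.

For short reads, let $\hat p$ be any element of $\mathcal K$ whose word probabilities satisfy
$$\frac12\le\frac{\beta M_{\mathbf w}}{cn\hat P_{\mathbf w}}\le2\Gamma\qquad\text{for all }\mathbf w\in\mathcal A^\beta. \tag{5}$$
Either estimator is given an arbitrary value when it is undefined.

### 2.3 Testing the order of the MC

Let $\Theta_j\subset\Theta$ be the set of chains of order at most $j<r$, and fix $p\in\Theta_j$. If $\lambda H_*>1$, put $\varepsilon^\pm=\varepsilon_G(p)^{1\mp\delta}$. If $\lambda H_*<1$, put $\varepsilon^\pm=C^{\pm1}/\beta$ with $C$ large.

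**Corollary.** In a neighbourhood of $p$, there is a test of $\Theta_j$ against the chains at distance at least $\varepsilon^+$ from $\Theta_j$ whose two error probabilities tend to 0 under all schemes. Conversely, let a test have level $\alpha$ at $p$ under all schemes, and let $|p'-p|\le\varepsilon^-$. Then its power at $p'$ is at most $\alpha+o(1)$ under some scheme.

Indeed, the estimators of Sections B and C have error less than $\varepsilon^+/2$ near $p$, with probability tending to 1. We reject when $\hat p$ is at distance at least $\varepsilon^+/2$ from $\Theta_j$. The converse follows from confusability.

## 3 Results

### 3.1 Summary of the three regimes

Table 1 collects the rates. When the coverage is homogeneous, the error is of order $G^{-1/2}$. An unknown dependence on the sequence destroys every polynomial rate, however close $\Gamma$ is to 1. Raising $c$ by a constant factor does not change the leading term of the exponent. Reducing $\Gamma$ does.

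| Read length | Words of length $\beta$ | Minimax error |
|---|---|---|
| $\lambda<1/H_*$ | all occur many times | of order $1/\beta$ |
| $1/H_*<\lambda<1/H$ | rare words fill $G^{\zeta+o(1)}$ windows, $\zeta<1$ | $\exp\{-(\kappa\zeta+o(1))K_G\}$ |
| $\lambda\ge1/H$ and $\lambda>1/H_*$ | rare words fill $G^{1-o(1)}$ windows | $\exp\{-(\kappa+o(1))K_G\}$ |

Table 1: The minimax error for the transition probabilities.

### 3.2 A genome with 40% GC content

Take independent letters with probabilities $0.3,0.2,0.2,0.3$ for A, C, G, T. Then $\psi(q)=\log(2\cdot0.3^q+2\cdot0.2^q)$, so that $1/H_*\approx0.621$ and $1/H\approx0.732$. Between these two values of $\lambda$, the exponent $\zeta$ rises from $\log2/\log5\approx0.43$ to 1.

In this range a typical read matches many places in the genome. The bias can nevertheless be removed, by using only the GC-rich words. For $G=3\times10^9$ the two thresholds correspond to about 14 and 16 bps, so current read lengths belong to the last row of Table 1.

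### 3.3 Comparison with pooled word counts

Pooled word frequencies have error $O_{\mathbb P}(\beta^{-1/2})$ under every scheme, by Lemma 1d). This order is attained. In the example above, give coverage $\Gamma c$ to windows with GC content above 40% and coverage $c$ to the others. By the central limit theorem, the GC content of the reads shifts by an amount of order $\beta^{-1/2}$. Pooling is therefore suboptimal in all three regimes.

For $K=1$ the weight $W(M)$ is proportional to $M$, so (4) is a pooled estimator. Each further degree reduces the bound on the bias by a factor approaching $e^\kappa$. For $\Gamma=4$ this factor is 3.

## 4 Discussion

Under sequence-independent sampling, uneven coverage only inflates variances, and one factor $d$ corrects for it. Under sequence-dependent sampling it also causes bias. Theorems 1 and 2 show how much of the bias can be removed, and that this is decided by the number of rare words in the genome.

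The results are asymptotic, and we have not tested the estimators on data. The reads are error-free and come from one strand. Theorem 1 identifies the exponent only up to a factor $1+o(1)$, and the boundary $\lambda H_*=1$ is not covered.

The upper bounds hold for all schemes, but the lower bounds use different schemes in different regimes. In the three rows of Table 1 the coverage depends, respectively, on the read alone, on word counts of the whole genome, and on the read together with its flanks. We do not know whether long reads allow a faster rate when the coverage is known to depend on the read alone.

# Supplementary Materials

Constants $C$ may change from line to line, and never depend on $G$ or on the scheme. "With high probability" means with probability tending to 1.

## A Preliminary lemmas

**Lemma 1.** The following hold uniformly for $p,p'$ in a compact subset of $\Theta$.

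a) If the event $A$ depends on the letters up to position $t$, and $A'$ on the letters after position $t+j$, where $j\ge0$, then
$$|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|\le Ce^{-j/C}\,\mathbb P(A)\mathbb P(A').$$

b) For every $k$-word, $|\log(P'_{\mathbf w}/P_{\mathbf w})|\le Ck|p'-p|$ and $P_{\mathbf w}\ge e^{-kH_*}/C$.

c) Let $\beta=O(\log G)$ and $\gamma>0$. With high probability, $N_{\mathbf w}=(1+o(1))nP_{\mathbf w}$ simultaneously for all $\beta$-words with $nP_{\mathbf w}\ge G^\gamma$.

d) Uniformly over all schemes, the pooled frequencies of the $(r+1)$-words in the reads are within $O_{\mathbb P}(\beta^{-1/2})$ of their probabilities.

**Proof.** The $r$-step transition matrix on $\mathcal A^r$ is bounded below, so Doeblin's bound gives a). The first part of b) holds because the stationary law is a smooth positive function of $p$. The second holds because a walk splits into cycles and a path of bounded length.

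For c), divide the windows into residue classes modulo $\beta+\lceil\log^2G\rceil$. By a), the windows of one class are within total variation distance $CGe^{-\log^2G/C}$ of independent windows. For independent windows, Chernoff's bound shows that a relative error above $G^{-\gamma/4}$ has probability at most $2\exp(-G^{\gamma/2}/(C\log^2G))$. Take a union bound over the classes and the $G^{O(1)}$ words.

For d), part a) shows that the frequencies in one window have expected absolute error at most $C\beta^{-1/2}$. Since $c_t\le\Gamma c$, the sum of these errors over all reads has expectation at most $C(cn/\beta)\beta^{-1/2}$. With high probability there are at least $cn/(2\beta)$ reads. ∎

**Lemma 2.** Fix $p$ and let $I(y)=\sup_{q\le1}\{(1-q)y-\psi(q)\}$.

a) The function $I$ is continuous on $(-\infty,H_*)$. If $k/\log G\to\lambda'\in(0,\infty)$, and $\gamma$ is a real number with $1+\gamma<\lambda'H_*$, then
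$$G\sum_{\mathbf w\in\mathcal A^k:\;P_{\mathbf w}\le G^{-1-\gamma}}P_{\mathbf w}=G^{\,1-\lambda'I((1+\gamma)/\lambda')+o(1)}. \tag{6}$$

b) On $(1/H_*,\infty)$ the function $\zeta(\lambda)=1-\lambda I(1/\lambda)$ is continuous and takes values in $(0,1]$. It equals 1 exactly when $\lambda\ge1/H$.

**Proof.** For $q\le0$ we have $|q|H_*\le\psi(q)\le|q|H_*+\log L$. Hence the convex function $I$ is finite, and so continuous, below $H_*$.

Put $Y_k=-k^{-1}\log P_{X_1\cdots X_k}$. Then $k^{-1}\log\mathbb Ee^{skY_k}\to\psi(1-s)$, which is finite and differentiable for all real $s$. Under these conditions the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives a large deviation principle whose rate function is the Legendre transform of this limit. Thus $\mathbb P(Y_k\ge y)=e^{-kI(y)+o(k)}$ for $y<H_*$, and (6) follows by continuity of $I$.

For b), the function $q+\lambda\psi(q)$ is continuous and is positive on $[0,1]$. For $q<0$ it is at least $|q|(\lambda H_*-1)$. Its infimum is therefore positive. It is convex, and at $q=1$ it has value 1 and derivative $1-\lambda H$. This gives the remaining assertions. ∎

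**Lemma 3.** Let $K/K_G\to x\in(0,\infty)$.

a) Let $b$ be of order $c$, and let $M$ be Poisson with mean $\Lambda\le Cc$. Then
$$\mathbb EW(M)=1-f(\Lambda),\qquad |f(\Lambda)|\le G^{o(1)},\qquad \operatorname{Var}W(M)\le G^{x+o(1)}.$$
If $\Lambda\in[b,\Gamma b]$, then $|f(\Lambda)|\le1/\cosh\kappa K$.

b) There are points $z_0,\dots,z_K\in[1,\Gamma]$ and real weights $\sigma_j$, with $\sum_j\sigma_j=1$ and $\sum_j|\sigma_j|=\cosh\kappa K$, that have the following property. Let $\Pi_z$ be the joint law of finitely many independent Poisson variables with means $z\Lambda_1,z\Lambda_2,\dots$, where $\Lambda=\sum_t\Lambda_t\le Cc$. Then
$$\Big\|\sum_j\sigma_j\Pi_{z_j}-\Pi_0\Big\|_1\le G^{-x+o(1)}.$$

**Proof.** Let $y=c^{-1}\log G$, so that $y\to\infty$ and $K/c\sim xy/\log y$. Consequently
$$K/c\to\infty,\qquad C^K=G^{o(1)},\qquad (K/c)^K=G^{x+o(1)}. \tag{7}$$

For a), the mean follows from the factorial moments of $M$, and the last bound from $|T_K|\le1$ on $[-1,1]$. On any disc of radius $O(b)$ about 0 we have $|f|\le C^K$. Cauchy's estimate then gives $|f^{(j)}(\Lambda)|\le j!\,C^Kb^{-j}$. Expanding $W$ in Charlier polynomials,
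$$\operatorname{Var}W(M)=\sum_{j=1}^K\frac{\Lambda^jf^{(j)}(\Lambda)^2}{j!}\le C^K\sum_{j=1}^K\frac{j!}{c^j}\le C^K(K/c)^K.$$
Now apply (7).

For b), let $1=z_0<\dots<z_K=\Gamma$ be the points at which $T_K((\Gamma+1-2z)/(\Gamma-1))$ takes the values $(-1)^j$. Put $\sigma_j=\prod_{i\ne j}z_i/(z_i-z_j)$. By Lagrange interpolation, $\sum_j\sigma_j\phi(z_j)=\phi(0)$ for every polynomial $\phi$ of degree at most $K$. The sign of $\sigma_j$ is $(-1)^j$. Taking $\phi=1$, and then the Chebyshev polynomial, gives the two sums.

In the convolution algebra of signed measures, $\Pi_z=\exp(z\nu)$, where $\nu=\sum_t\Lambda_t(\delta_{e_t}-\delta_0)$ and the $e_t$ are the unit vectors. We have $\|\nu\|_1\le2\Lambda$. The terms of degree at most $K$ in $z$ cancel, so the norm in b) is at most
$$\cosh(\kappa K)\sum_{i>K}\frac{(2\Gamma\Lambda)^i}{i!}\le C^K(c/K)^K.$$
Again apply (7). ∎

## B Proof of Theorem 1

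### B.1 The upper bound

We first construct an estimator for a neighbourhood of a given $p^0\in\mathcal K$. Write $\zeta$ for the value of (1) at $p^0$, and fix $0<\tau<\zeta/4$.

By Lemma 2 we can choose $\lambda'\in(1/H_*,\lambda)$ and $0<\gamma\le\tau$ such that, with $k=\lfloor\lambda'\log G\rfloor$, the set
$$\mathcal V=\{\mathbf v\in\mathcal A^k:P^0_{\mathbf v}\le G^{-1-2\gamma}\}$$
satisfies $G\sum_{\mathcal V}P^0_{\mathbf v}\ge G^{\zeta-\tau}$ for large $G$. Since $\lambda'<\lambda$, the number $b$ is of order $c$. By Lemma 1b), all $p$ in a fixed neighbourhood of $p^0$ satisfy
$$P_{\mathbf v}\le G^{-1-\gamma}\quad(\mathbf v\in\mathcal V),\qquad \mu:=G\sum_{\mathcal V}P_{\mathbf v}\ge G^{\zeta-2\tau}. \tag{8}$$
We use (4) with $K=\lfloor(\zeta-3\tau)K_G\rfloor$.

**The markers in the genome.** Let $B_{ua}=\sum_{\mathcal V}N_{\mathbf vua}$. By the Markov property $\mathbb EB_{ua}=\mu_u\,p(a\mid u)$, where $\mu_u=(G-\ell+1)\sum_{\mathcal V}P_{\mathbf vu}$ is of order $\mu$. We claim that there are constants $\gamma'>0$ and $m_0$ such that, with high probability:

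1. $|B_{ua}-\mu_up(a\mid u)|\le\mu G^{-\gamma'}$ for all $u,a$;
2. the markers that occur more than once have at most $\mu G^{-\gamma'}$ occurrences in total;
3. no marker occurs more than $m_0$ times.

Lemma 1a) gives $\operatorname{Var}B_{ua}\le C\ell\mu$, so the first assertion follows from Chebyshev's inequality.

For the other two, put $j_0=\lfloor\gamma\log G/(2\log L)\rfloor$. At most $2G^{\gamma/2}$ markers have a period of $j_0$ or less. Each has expected count at most $G^{-\gamma}$, so with high probability none of them occurs. Any two occurrences of one of the remaining markers start more than $j_0$ apart.

Given an occurrence of such a marker, the expected number of later occurrences is at most
$$\sum_{j>j_0}p_{\max}^j+CG^{-\gamma},$$
where $p_{\max}<1$ is the largest transition probability. The first term counts overlapping occurrences. The second counts disjoint ones, by Lemma 1a) and (8). Both are bounded by a negative power of $G$, so Markov's inequality gives the second assertion.

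The expected number of $j$-tuples of disjoint occurrences of a common marker is at most $\sum_{\mathbf w}(CGP_{\mathbf w})^j\le C^jG^{1-\gamma(j-1)}$, where the sum is over markers. This tends to 0 for a fixed $j>1+1/\gamma$. Keeping every $\lceil\ell/j_0\rceil$-th occurrence of a marker leaves disjoint occurrences, and $\ell/j_0$ is bounded. The third assertion follows.

**The markers in the reads.** Condition on the $c_t$ and on a genome with these three properties. Each $M_{\mathbf w}$ is then Poisson with mean at most $m_0\Gamma b$. Markers absent from the genome contribute 0 to (4). A marker that occurs once has mean in $[b,\Gamma b]$, except for at most $2\beta$ markers near the ends of the genome. Lemma 3a) gives
$$|\mathbb E\hat B_{ua}-B_{ua}|\le\frac{B_{ua}}{\cosh\kappa K}+G^{o(1)}(\mu G^{-\gamma'}+2\beta)\le C\mu e^{-\kappa K}.$$
The last step uses that $\beta$ and $e^{\kappa K}$ are both $G^{o(1)}$.

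Two counts are independent unless some window contains both markers. Hence each count is correlated with at most $2m_0\beta$ others. By Lemma 3a) and (8),
$$\operatorname{Var}\hat B_{ua}\le C\beta\mu\,G^{\zeta-3\tau+o(1)}\le\mu^2G^{-\tau+o(1)}.$$
With high probability, therefore, $\hat B_{ua}=\mu_u\{p(a\mid u)+O(e^{-\kappa K})\}$, and
$$|\hat p-p|\le\exp\{-\kappa(\zeta-4\tau)K_G\}. \tag{9}$$
All these bounds are uniform over the neighbourhood and over the schemes.

**Removing $p^0$.** As an infimum of continuous functions, $\zeta$ is upper semicontinuous in $p$. For small $\tau$ and a small enough neighbourhood, the right side of (9) is thus at most $\varepsilon_G(p)^{1-\delta}$.

Cover $\mathcal K$ by finitely many such neighbourhoods. There is a $\rho>0$ such that every ball of radius $2\rho$ centred in $\mathcal K$ lies in one of them. Select a neighbourhood that contains the ball of radius $\rho$ about the pooled estimate of $p$, and use its estimator. By Lemma 1d), with high probability the selection is possible and the selected neighbourhood contains $p$. A union bound over the finitely many neighbourhoods containing $p$ proves part a). ∎

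### B.2 The lower bound

Put $\tau=\delta\zeta/2$ and $K=\lceil(\zeta+\tau)K_G\rceil$. Take $z_j,\sigma_j$ from Lemma 3b), and write $S=\cosh\kappa K$. We construct two joint laws of genome and coverage. Under hypothesis 0 the genome follows $p$, and under hypothesis 1 it follows $p'$.

The plan is to confine the difference between the chains to a sparse set of sites. A site would be invisible if the windows around it had coverage 0. Lemma 3b) lets us imitate coverage 0 by a signed mixture of admissible coverages.

**Step 1. Confining the difference.** For maps $\omega:\mathcal A^r\to\mathcal A$ let $Q(\omega)=\prod_up(\omega(u)\mid u)$, and define $Q'$ in the same way from $p'$. If $(\omega_i)_{i\in\mathbb Z}$ are independent with law $Q$, then
$$X_i=\omega_i(X_{i-r}\cdots X_{i-1})$$
defines the stationary chain with parameter $p$. Indeed, $r$ consecutive constant maps erase all dependence on the past, as in coupling from the past (Propp and Wilson, 1996).

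Flag each site independently with probability $\eta=1/(\beta\log G)$, and put $\tilde Q=Q+(Q'-Q)/\eta$. Then $|\tilde Q/Q-1|\le\xi:=C|p'-p|/\eta$. We have $|p'-p|\le e^{-\kappa(\zeta+2\tau)K_G}$ and $\beta\log^2G=e^{o(K_G)}$, so
$$\xi S\log G\to0. \tag{10}$$
In particular $\tilde Q$ is a probability law for large $G$.

Under hypothesis 0 all maps have law $Q$. Under hypothesis 1 the flagged maps have law $\tilde Q$ and the others have law $Q$. Since $(1-\eta)Q+\eta\tilde Q=Q'$, the genome then follows $p'$ exactly. Let $\mathcal F$ consist of the flags and the unflagged maps. It has the same law under both hypotheses.

Let $m=\lceil C_1\log G\rceil$ with $C_1$ large, and note that $m=O(\beta)$. For a flagged site $i$ let $D_i=\{t:i-\beta<t\le i+m\}$. Two flagged sites are linked if their sets $D_i$ meet, and the connected components are called *clusters*. With high probability $\mathcal F$ is *good*, in the following sense:

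- every interval of $m$ sites in $[-m,G+m]$ contains $r$ consecutive unflagged constant maps;
- there is no flag within distance $2(\beta+m)$ of 1 or of $G$;
- every cluster in $[1,G]$ has at most $\log G$ sites.

The three failure probabilities are at most $CGe^{-m/C}$, $C\beta\eta$ and $G(C\beta\eta)^{\log G-1}$. If $\mathcal F$ is not good, set all $c_t=c$.

From now on $\mathcal F$ is good, and only clusters in $[1,G]$ are considered. A flagged map $\omega_i$ can affect the genome only in positions $i,\dots,i+m$. So, given $\mathcal F$, the word in window $t$ depends only on those flagged $\omega_i$ for which $t\in D_i$.

**Step 2. Common words.** If $\zeta=1$, call all $\beta$-words *rare*. Otherwise $\lambda$ is finite, and we call a $\beta$-word rare if $P_{\mathbf w}\le G^{-1+\gamma}$ and *common* if not. By (6), for small $\gamma>0$,
$$\mathbb E_0(\text{number of windows with a rare word})\le G^{\zeta+\tau/2}. \tag{11}$$
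This bound is trivial when $\zeta=1$.

Under both hypotheses, give a window with a common word $\mathbf w$ the coverage $c\sqrt\Gamma\,nP_{\mathbf w}/N_{\mathbf w}$, truncated to $[c,\Gamma c]$. Since $\beta|p'-p|\to0$, Lemma 1b) and c) show that, with high probability under either hypothesis, all common words occur and no truncation takes place.

On this event the read counts of the common words are independent Poisson variables with the nonrandom means $c\sqrt\Gamma\,nP_{\mathbf w}/\beta$. At a cost of $o(1)$ in total variation, we may therefore replace them by variables that are independent of everything else and have the same law under both hypotheses. It remains to compare the reads of rare words.

**Step 3. Rare words.** Each cluster $J$ receives a mark $(i,j)\in J\times\{0,\dots,K\}$. Windows in $D_i$ with a rare word get coverage $cz_j$. All remaining windows with a rare word get coverage $c$.

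Write $\omega=(\omega_i)_{i\in J}$ and $Q^J(\omega)=\prod_{i\in J}Q(\omega_i)$. For $i\in J$ define
$$\Delta_i(\omega)=\prod_{i'\in J,\,i'<i}\tilde Q(\omega_{i'})\cdot\big(\tilde Q(\omega_i)-Q(\omega_i)\big)\cdot\prod_{i'\in J,\,i'>i}Q(\omega_{i'}).$$
By telescoping and (10), for large $G$,
$$\sum_{i\in J}\Delta_i=\tilde Q^J-Q^J,\qquad \sum_{\omega_i}\Delta_i(\omega)=0,\qquad |\Delta_i|\le\xi(1+\xi)^{|J|}Q^J\le\frac{Q^J}{|J|S}. \tag{12}$$

Given $\mathcal F$, let the clusters be independent. Under the two hypotheses, give the maps and the mark of $J$ the joint laws
$$h_0(\omega,i,j)=\frac{Q^J(\omega)\,|\sigma_j|}{|J|S},\qquad h_1(\omega,i,j)=h_0(\omega,i,j)+\Delta_i(\omega)\sigma_j.$$
By (12), $h_1\ge0$. Since $\sum_j\sigma_j=1$, the marginal laws of $\omega$ are $Q^J$ and $\tilde Q^J$, as Step 1 requires. We have thus defined two admissible schemes.

**Step 4. The distance between the laws.** Reveal $\mathcal F$ and the positions of the rare reads. This can only increase the total variation distance. Given $\mathcal F$, the rare reads split into independent parts. There is one part for each cluster $J$, coming from the windows in $\bigcup_{i\in J}D_i$. The remaining part has the same law under both hypotheses.

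Let $\mathcal L(\omega,i,z)$ be the law of the part belonging to $J$ when its maps are $\omega$, the rare windows in $D_i$ have coverage $cz$, and its other rare windows have coverage $c$. The difference between the two laws of this part is
$$\sum_{i\in J}\sum_\omega\Delta_i(\omega)\sum_j\sigma_j\,\mathcal L(\omega,i,z_j).$$
When $z=0$, no rare read comes from $D_i$, and no other window depends on $\omega_i$. Hence $\mathcal L(\omega,i,0)$ does not depend on $\omega_i$. By the middle identity in (12), the difference equals
$$\sum_{i\in J}\sum_\omega\Delta_i(\omega)\Big\{\sum_j\sigma_j\,\mathcal L(\omega,i,z_j)-\mathcal L(\omega,i,0)\Big\}. \tag{13}$$

The expression in braces vanishes if $D_i$ has no rare window. Otherwise we apply Lemma 3b) to the numbers of reads from the rare windows in $D_i$, for which $\Lambda\le c|D_i|/\beta\le Cc$. This bounds its norm by $G^{-\zeta-\tau+o(1)}$.

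By the last bound in (12), the norm of (13) is at most
$$G^{-\zeta-\tau+o(1)}\;\mathbb E_0\Big(\text{number of rare windows in }\bigcup_{i\in J}D_i\;\Big|\;\mathcal F\Big).$$
These sets of windows are disjoint for different clusters. Sum over the clusters, average over $\mathcal F$ and use (11). The total is at most $G^{-\tau/2+o(1)}$, which proves part b). ∎

### B.3 Local schemes

If $\lambda H\ge1$, then $\zeta=1$ and there are no common words.

Under either hypothesis, conditioning on $X$ imposes one separate constraint on each map, namely $\omega_i(X_{i-r}\cdots X_{i-1})=X_i$. Given $X$, the pairs (flag, map) are therefore independent, and the law of the $i$-th pair depends only on $X_{i-r}\cdots X_i$. Given all these pairs, the marks are independent, and the law of each depends only on its own cluster.

We can thus generate the pairs and the marks from $X$ and independent uniform variables $V_i$. For each mark we use the variable at the first site of its cluster. When $\mathcal F$ is good, $c_t$ is then a fixed function of those $(X_i,V_i)$ with $|i-t|\le C\beta\log G$.

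Now draw independent uniform variables $V(\mathbf w)$, $\mathbf w\in\mathcal A^m$, independently of $X$, and replace $V_i$ by $V(X_i\cdots X_{i+m-1})$. Two given positions carry the same $m$-word with probability at most $p_{\max}^m$. For large $C_1$, all the $O(G)$ words involved are therefore distinct with high probability. On that event the conditional law of the $V_i$ given $X$ is unchanged. The laws of the reads change by $o(1)$ in total variation, and the new schemes have the form required in part c). ∎

## C Proof of Theorem 2

The function $H_*$ is a maximum of finitely many cycle means, so it is continuous in $p$. By Lemma 1b) there is a $\gamma>0$ such that $nP_{\mathbf w}\ge G^\gamma$ for all $\beta$-words and all $p$ near $\mathcal K$. Lemma 1c) then shows that, with high probability,
$$N_{\mathbf w}=(1+o(1))\,nP_{\mathbf w}\qquad\text{for all }\mathbf w\in\mathcal A^\beta. \tag{14}$$

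**Part a).** Given the genome and the coverage, $M_{\mathbf w}$ is Poisson with mean between $cN_{\mathbf w}/\beta$ and $\Gamma cN_{\mathbf w}/\beta$. By (14), Chernoff's bound and a union bound, the true $p$ satisfies (5) with high probability. On that event $\hat p$ exists, and
$$|\log(\hat P_{\mathbf w}/P_{\mathbf w})|\le\log(4\Gamma)\qquad\text{for all }\mathbf w\in\mathcal A^\beta. \tag{15}$$

For an edge $u\to u'$ of the de Bruijn graph, let $y(u,u')$ be the logarithm of the ratio of its probabilities under $\hat p$ and $p$. These numbers are bounded, because $\mathcal K$ is compact. Apply (15) to a word that winds repeatedly around a closed walk of length at most $2r+1$. This shows that the sum of $y$ along any such walk is $O(1/\beta)$.

Fix a vertex $u_0$, and let $\varphi(u)$ be the sum of $y$ along the unique $r$-step walk from $u_0$ to $u$. Compare the closed walk from $u_0$ to $u'$ and back with the one that goes to $u$, crosses the edge $u\to u'$, and returns. We obtain
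$$y(u,u')=\varphi(u')-\varphi(u)+O(1/\beta).$$
The $r$-step transition probabilities of $\hat p$ sum to 1, so
$$\sum_{u'}p^{(r)}(u,u')\,e^{\varphi(u')-\varphi(u)}=1+O(1/\beta),$$
where $p^{(r)}$ is the $r$-step matrix of $p$. Take $u$ to maximize $\varphi$. All entries of $p^{(r)}$ are bounded below, so $\varphi$ is constant up to $O(1/\beta)$. Hence $y=O(1/\beta)$ and $|\hat p-p|\le C/\beta$.

**Part b).** For large $C$, Lemma 1b) gives $\Gamma^{-1/4}\le P'_{\mathbf w}/P_{\mathbf w}\le\Gamma^{1/4}$ for all $\beta$-words. Draw independent genomes $X$ from $p$ and $X'$ from $p'$, with word counts $N_{\mathbf w}$ and $N'_{\mathbf w}$. We let each genome supply the bias function for the other. Sequence $X$ using $g$ and $X'$ using $g'$, where
$$g(\mathbf w)=c\sqrt\Gamma\,\frac{N'_{\mathbf w}}{nP_{\mathbf w}},\qquad g'(\mathbf w)=c\sqrt\Gamma\,\frac{N_{\mathbf w}}{nP_{\mathbf w}},$$
both truncated to $[c,\Gamma c]$. Each function is independent of the genome to which it is applied.

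By (14) for both genomes, with high probability no truncation takes place. On that event, given $(X,X')$, the read counts in both experiments are independent Poisson variables with the same means
$$\frac{c\sqrt\Gamma\,N_{\mathbf w}N'_{\mathbf w}}{\beta nP_{\mathbf w}},\qquad \mathbf w\in\mathcal A^\beta.$$
The two sets of reads can therefore be coupled to agree with high probability. ∎
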